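\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\wQ}{\widehat{Q}}
\newcommand{\oc}{\overline{c}}
\newcommand{\uc}{\underline{c}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}

\title{A Short Proof of the NPG Regret Bound\\ in Countable State-Space Average-Cost RL}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study Natural Policy Gradient (NPG) for average-cost Markov decision processes with countably many states and unbounded costs, a setting typical of queueing control. Murthy, Grosof, Maguluri and Srikant gave a regret bound for NPG with state-dependent step sizes that does not involve the number of states. Most of their proof is spent bounding the solution to Poisson's equation uniformly over policies. We replace that part with a short argument: normalize the solution to vanish at its minimum, and iterate Poisson's equation from the minimizing state. This proves the regret bound with the same step sizes and constants. It also sharpens the underlying bound on the value function.
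\end{abstract}

\section{Introduction}

Scheduling in switches, wireless networks and data centers leads to Markov decision processes (MDPs) whose state is a vector of queue lengths. Two properties of these models shape the analysis of policy optimization:
\begin{enumerate}[leftmargin=*,label=(\roman*)]
\item The cost grows with the backlog, so the relative value function is unbounded.
\item A single Lyapunov function often certifies the stability of a whole class of policies, driving each of them toward the same finite set $B$ of cheap states.
\end{enumerate}
Murthy, Grosof, Maguluri and Srikant \cite{MGMS} used the second property to overcome the first. They bounded the relative value function by a function of the state alone, scaled the step size of Natural Policy Gradient (NPG) by that bound, and obtained regret at most $c'\sqrt T+c''T$. The linear term is due to errors in policy evaluation.

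The purpose of this paper is to prove their theorem more simply. The contributions are as follows.
\begin{enumerate}[leftmargin=*,label=(\arabic*)]
\item \textbf{A Shorter Proof:} The argument in \cite{MGMS} follows the chain through all of its returns to $B$ until it hits a reference state. This takes a comparison theorem, an auxiliary chain on $B$, a tail estimate for its hitting time, and separate upper and lower bounds. We stop the chain at its first visit to $B$, and control the value function inside $B$ by the single inequality \eqref{eq:harnack}. The only outside results used are the three textbook facts in Section~\ref{sec:model}.
\item \textbf{A Sharper Value Function Bound:} In the notation introduced below, the additive constant $(K+C_B+g/\epsilon)T_B/p_B^2$ of \cite{MGMS} becomes $(g/\epsilon)T_B/p_B$.
\item \textbf{Finiteness of the Constants:} The constant $c'$ contains a stationary second moment. We show by example that the assumptions allow this moment to be infinite, and we give an elementary proof that it is finite for queue-length costs.
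\end{enumerate}

\subsection{Related Work}

NPG is due to Kakade \cite{Kakade}. Its analysis as one experts algorithm per state comes from Even-Dar, Kakade and Mansour \cite{EKM}, and was extended to estimated value functions in \cite{Politex}. We keep this reduction, as does \cite{MGMS}. We also take from \cite{MGMS} the step-size rule and the observation that the centered cost is nonnegative and dominated by the drift outside $B$. The companion paper \cite{GMS} treats a different regime, with exact evaluation and no uniform stability assumption.

Lyapunov bounds for Poisson's equation were developed by Glynn and Meyn \cite{GM}. Versions with explicit constants on general state spaces were given by Herv\'e and Ledoux \cite{HL}, mainly under one-step minorization, and by Glynn, Lin and Liu \cite{GLL} under multi-step minorization. The latter result would also give a bound that is uniform over policies. Its proof uses splitting and a comparison theorem for a randomized regeneration time. Its lower bound decreases with a Lyapunov function, whereas the step size of \cite{MGMS} is calibrated to a constant lower bound.

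The ideas in our replacement argument have precedents. Bounding a relative value function from below through a low-cost set is familiar from the theory of near-monotone costs \cite{Borkar,Meyn}. For finite MDPs, Bartlett and Tewari \cite[Theorem 4]{BT} use nonnegativity of rewards to bound differences of the optimal bias by the gain times a travel time. Inequality \eqref{eq:harnack} is the elementary Harnack inequality for nonnegative superharmonic functions \cite{Woess}, with a constant source term. The same calculation is applied to Lyapunov functions in the proof of \cite[Proposition 2.1]{GLL}. Our point is that applying it to the value function itself, at its minimizer, makes it unnecessary to count returns to $B$.

\section{Model and Preliminaries}
\label{sec:model}

The MDP has a countable state space $\cS$, a finite action set $\A$ with $|\A|\ge2$, transition probabilities $P(y|q,a)$ and costs $c(q,a)\ge0$. Write $\uc(q)=\min_a c(q,a)$ and $\oc(q)=\max_a c(q,a)$. Let $\Pi$ be a class of stationary randomized policies that contains the iterates of the algorithm, for instance the class of all such policies. A policy $\pi$ induces a kernel $P_\pi$ and a cost $c_\pi$ by averaging over $a\sim\pi(\cdot|q)$. For a function $u$ and a distribution $\mu$, put $P_\pi u(q)=\sum_yP_\pi(y|q)u(y)$ and $\mu(u)=\sum_q\mu(q)u(q)$.

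Under the assumptions below, each $P_\pi$ has a unique stationary distribution $d_\pi$ and a finite average cost $J_\pi=d_\pi(c_\pi)$; see Lemma~\ref{lem:stable}. Let $\pi^*$ be an optimal policy in $\Pi$ and let $J_*=J_{\pi^*}$. Given a reference state $q^*$, let $\tau=\min\{t\ge0:q_t=q^*\}$. The relative value functions are
\begin{equation}\label{eq:V}
V_\pi(q)=\E_q\sum_{t<\tau}\bigl(c_\pi(q_t)-J_\pi\bigr),
\qquad
Q_\pi(q,a)=c(q,a)-J_\pi+\sum_yP(y|q,a)V_\pi(y),
\end{equation}
where $\E_q$ refers to the chain $P_\pi$ started at $q$. We abbreviate $\sum_a\pi'(a|q)Q_\pi(q,a)$ to $Q_\pi(q,\pi')$.

We use three standard facts.
\begin{enumerate}[leftmargin=*,label=(F\arabic*)]
\item If $P_\pi$ is irreducible, then $\frac1n\sum_{t<n}P_\pi^t(y|q)$ converges for all $q,y$. The limit is $d_\pi(y)>0$ if the chain is positive recurrent, and $0$ otherwise \cite[Sections 1.7 and 1.10]{Norris}.
\item If $P_\pi$ is irreducible and positive recurrent and $J_\pi<\infty$, then $\E_q\sum_{t<\tau}|c_\pi(q_t)-J_\pi|$ and $P_\pi|V_\pi|(q)$ are finite for all $q$, and Poisson's equation holds \cite{GI}:
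\begin{equation}\label{eq:poisson}
c_\pi+P_\pi V_\pi=J_\pi+V_\pi .
\end{equation}
\item If a random variable $X$ takes values in an interval of length $R$, then $\log\E e^{-\eta X}\le-\eta\E X+\eta^2R^2/8$ for all real $\eta$. This is Hoeffding's lemma \cite[Lemma A.1]{CBL}.
\end{enumerate}
Fact (F2) only says that $V_\pi$ is well defined and solves \eqref{eq:poisson}, and it is a preliminary in \cite{MGMS} as well. It follows by conditioning on the first step, since a function $u\ge0$ has expected sum $d_\pi(u)/d_\pi(q^*)$ over an excursion from $q^*$, and the excursion visits each state with positive probability.

\subsection{Natural Policy Gradient Algorithm}

The algorithm starts from the uniform policy $\pi_0$. For $k=0,\dots,T-1$, it obtains an estimate $\wQ_{\pi_k}$ of $Q_{\pi_k}$ and sets
\begin{equation}\label{eq:npg}
\pi_{k+1}(a|q)=\frac{\pi_k(a|q)\exp\bigl(-\eta_q\wQ_{\pi_k}(q,a)\bigr)}{\sum_{a'}\pi_k(a'|q)\exp\bigl(-\eta_q\wQ_{\pi_k}(q,a')\bigr)} .
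\end{equation}
The estimates may be random, and no independence is required. The following three assumptions are those of \cite{MGMS}.

\begin{assumption}\label{as:irr}
The kernel $P_\pi$ is irreducible for each $\pi\in\Pi$.
\end{assumption}

\begin{assumption}\label{as:drift}
For some $f:\cS\to[0,\infty)$ and constants $\epsilon,g>0$ and $D\ge0$, the following hold for each $\pi\in\Pi$:\footnote{Taking $g>0$ loses nothing. If $g\le0$ and $d_{\pi^*}$ exists, the averaging argument of Lemma~\ref{lem:stable} gives $d_{\pi^*}(\oc)\le0$, so all costs vanish.}
\begin{enumerate}
\item $P_\pi f^2-f^2\le-\epsilon\oc+g$;
\item $|f(y)-f(q)|\le D$ whenever $P_\pi(y|q)>0$;
\item $B=\{q:\uc(q)\le2g/\epsilon\}$ is finite, and $f>0$ outside $B$.
\end{enumerate}
\end{assumption}

\begin{assumption}\label{as:conn}
For some integer $T_B\ge1$ and some $p_B\in(0,1]$, we have $P_\pi^{T_B}(y|z)\ge p_B$ for all $y,z\in B$ and $\pi\in\Pi$.
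\end{assumption}

The reference state $q^*$ is taken in $B$, which is nonempty by Lemma~\ref{lem:stable}. We write
\[
\gamma=\frac g\epsilon,\qquad W=\frac2\epsilon f^2,\qquad C_B=\max_B\oc,\qquad
K=\sup\{W(y):P(y|q,a)>0,\ q\in B,\ a\in\A\}.
\]
In this notation, the drift condition and the definition of $B$ read
\begin{equation}\label{eq:drift}
2\oc+P_\pi W\le W+2\gamma\quad\text{on }\cS,
\qquad\qquad
\uc>2\gamma\quad\text{outside }B .
\end{equation}

\section{Main Result and Discussion}

We first state the regret bound, and then examine when its constants are finite.

\subsection{Main Result}

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{as:irr}--\ref{as:conn} hold. Suppose that finite random variables $\delta(q)$ satisfy
\[
|\wQ_{\pi_k}(q,a)-Q_{\pi_k}(q,a)|\le\delta(q)\quad\text{and}\quad \E\,\delta(q)\le\kappa(q)\qquad\text{for all }k,q,a .
\]
Fix $G\ge\gamma T_B/p_B$, put $g_1=2D^2/\epsilon+G$, and run \eqref{eq:npg} with
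\[
\eta_q=\sqrt{\frac{8\log|\A|}{T}}\,\frac1{M_q},
\qquad
M_q=2\delta(q)+\frac2\epsilon f^2(q)+\frac{4D}\epsilon f(q)+\oc(q)+g_1 .
\]
Define $\beta=d_{\pi^*}(\kappa)$, $\beta_1=\frac{4D}\epsilon d_{\pi^*}(f)$ and $\beta_2=\frac2\epsilon d_{\pi^*}(f^2)$, with values in $[0,\infty]$, and let
\[
c'=\sqrt{\frac{\log|\A|}2}\Bigl(2\beta+\beta_1+\beta_2+\frac g\epsilon+g_1\Bigr),
\qquad c''=2\beta .
\]
Then:
\begin{enumerate}[label=(\alph*)]
\item $\sum_{k=0}^{T-1}\E(J_{\pi_k}-J_*)\le c'\sqrt T+c''T$.
\item If $G\ge G_0:=(K+C_B+\gamma)T_B/p_B^2$, then also $\sum_{k=1}^{T}\E(J_{\pi_k}-J_*)\le c'\sqrt T+c''T$.
\end{enumerate}
\end{theorem}

Section~\ref{sec:outline} explains the argument, and Appendix~\ref{app} gives it in full.

Part (b) with $G=G_0$ is Theorem 3.1 of \cite{MGMS}. The statement printed there omits the factor $f(q)$ after $4D/\epsilon$; we follow the proof there, which includes it. That proof uses $G=G_0+K+C_B$, which is also covered.

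The uniform start is implicit in \cite{MGMS}, through the experts bound quoted there. Some such condition is necessary, because \eqref{eq:npg} never leaves a deterministic policy. The experts bound counts rounds from the uniform policy, so the argument of \cite{MGMS} corresponds to part (a). Part (b) checks that the shift of index in the printed statement costs nothing.

\subsection{Discussion on Assumptions}

The theorem is informative when $\beta$ and $\beta_2$ are finite. Finiteness of $\beta$ is a requirement on policy evaluation. For $\beta_2$, Lemma A.2 of \cite{MGMS} asserts that $f$ has an exponential moment under $d_\pi$. This needs an additional hypothesis, as we now explain. The proof of Theorem~\ref{thm:main} does not depend on this subsection.

\subsubsection{Queue-length costs}

Suppose that $f\le C(1+\oc)$ for some $C>0$, as happens when $f$ is a norm of the queue-length vector and the cost is the total queue length. Apply the identity
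\[
y^3-x^3=\tfrac32x(y^2-x^2)+(y-x)^2\bigl(y+\tfrac x2\bigr)
\]
to consecutive values $x,y$ of $f$ along the chain. Assumption~\ref{as:drift} gives
\[
P_\pi f^3-f^3\le\tfrac32f\,(g-\epsilon\oc)+D^2\bigl(\tfrac32f+D\bigr)\le-\tfrac\epsilon Cf^2+b,
\]
where $b$ depends only on $C,\epsilon,g,D$. Lemma~\ref{lem:stable} then yields $d_\pi(f^2)\le Cb/\epsilon$. Thus $\beta_1$ and $\beta_2$ are bounded in terms of these four constants, whatever the size of $\cS$.

\subsubsection{An example with infinite moments}

Take $\cS=\{1,2,\dots\}$ and two actions with identical transitions. From $q\ge2$, the chain moves up by one with probability $(q-1)/(2q)$ and down by one otherwise. From $1$, it moves up with probability $1/6$ and stays otherwise. Both actions are free at $1$, and elsewhere they cost $1$ and $3/4$.

For $f(q)=q$, the drift of $f^2$ is $1/2$ at $1$ and $-1$ elsewhere. All three assumptions therefore hold, with $\epsilon=3/2$, $g=1/2$, $D=T_B=1$, $B=\{1\}$ and $p_B=5/6$. Detailed balance gives $d_\pi(q)\propto1/(q^2-1)$ for $q\ge2$, so $\beta_2=\infty$.

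No finite constant can replace $c'$ here, even with exact evaluation. Since $M_q\ge4q^2/3$, the log-odds of the two actions at any $q\ge\max\{2,T^{1/4}\}$ stay within $T\eta_q/4\le1$ of zero. In those states, every iterate takes the worse action with probability at least $1/(1+e)$. Their stationary mass is of order $T^{-1/4}$, so the regret is $\Omega(T^{3/4})$. A correct statement under Assumptions~\ref{as:irr}--\ref{as:conn} must therefore allow $c'=\infty$.

\section{Proof Outline and Key Insights}
\label{sec:outline}

Averaging Poisson's equation under $d_{\pi^*}$ gives the performance difference identity \cite{Cao}:
\begin{equation}\label{eq:pdl}
J_\pi-J_*=\sum_qd_{\pi^*}(q)\bigl[Q_\pi(q,\pi)-Q_\pi(q,\pi^*)\bigr].
\end{equation}
It is thus enough to bound the regret one state at a time. We divide the work into the same four steps as \cite{MGMS}. The simplification is in Step 2.

\medskip\noindent
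\textbf{Step 1 (Exponential Weights):} At a fixed state $q$, the update \eqref{eq:npg} is exponential weighting with losses $\wQ_{\pi_k}(q,\cdot)$. Its regret depends only on the range of these losses over actions. Adding a constant to $V_\pi$ does not change this range, so we may normalize each policy's value function separately.

\medskip\noindent
\textbf{Step 2 (Normalizing at the Minimum):} Outside $B$, the centered cost lies between $0$ and $W-P_\pi W$. Its expected total until the first visit to $B$ therefore lies between $0$ and $W$. In particular, $V_\pi$ attains its global minimum at some $z\in B$.

The function $h=V_\pi-V_\pi(z)$ is nonnegative. Since costs are nonnegative, its expectation grows by at most $J_\pi$ per step. Starting from $z$, its expectation after $T_B$ steps is thus at most $T_BJ_\pi$. Each state of $B$ has probability at least $p_B$ at that time, so $h\le T_BJ_\pi/p_B$ on $B$. This last bound is attained by a two-state chain with costs $0$ and $1$, switching probability $p_B\le1/2$, and $T_B=1$.

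\medskip\noindent
\textbf{Step 3 (Range of the Estimates):} One transition increases $f$ by at most $D$, and estimation widens a range by at most $2\delta(q)$. By Step 2, the range of $\wQ_{\pi_k}(q,\cdot)$ is then at most $M_q$.

\medskip\noindent
\textbf{Step 4 (Averaging over States):} Steps 1 and 3 bound the regret at $q$ by $M_q\sqrt{T\log|\A|/2}+2T\delta(q)$. Inserting this in \eqref{eq:pdl} gives the constants $c'$ and $c''$.

\appendix

\section{Appendix}
\label{app}

\subsection{Proof of Step 1}

This is the usual bound for exponential weights \cite[Theorem 2.2]{CBL}, with its usual proof.

\begin{lemma}\label{lem:hedge}
Let $\eta>0$, let $x_0$ be uniform on $\A$, and define distributions $x_{k+1}(a)\propto x_k(a)e^{-\eta\ell_k(a)}$. If each $\ell_k$ takes values in an interval of length $R$, then for every $a\in\A$,
\[
\sum_{k<T}\bigl(x_k(\ell_k)-\ell_k(a)\bigr)\le\frac{\log|\A|}\eta+\frac{T\eta R^2}8 .
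\]
\end{lemma}

\begin{proof}
Applying (F3) to the normalizing constant gives
\[
\log\frac{x_{k+1}(a)}{x_k(a)}\ge\eta\bigl(x_k(\ell_k)-\ell_k(a)\bigr)-\frac{\eta^2R^2}8 .
\]
The left sides sum to $\log(|\A|\,x_T(a))\le\log|\A|$.
\end{proof}

\subsection{Proof of Step 2}

Fix $\pi\in\Pi$, and drop the subscript from $P_\pi,c_\pi,J_\pi,V_\pi,d_\pi$. We begin with a standard consequence of drift; compare \cite{GZ}.

\begin{lemma}\label{lem:stable}
The chain $P$ is positive recurrent and $B\ne\emptyset$. If $u,w:\cS\to[0,\infty)$ satisfy $u+Pw\le w+b$ for a constant $b$, then $d(u)\le b$. In particular, $J\le d(\oc)\le\gamma$.
\end{lemma}

\begin{proof}
Fix $q$ and let $\mu_n=\frac1n\sum_{t<n}P^t(\cdot|q)$. Iterating $u+Pw\le w+b$ gives $\mu_n(u)\le b+w(q)/n$. By \eqref{eq:drift}, this applies to $(u,w,b)=(\oc,W/2,\gamma)$. As $\oc>2\gamma$ outside $B$, we get $\liminf_n\mu_n(B)\ge1/2$. Since $B$ is finite, (F1) shows that the chain is positive recurrent and that $\mu_n\to d$ pointwise. Fatou's lemma now gives $d(u)\le b$.
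\end{proof}

The next lemma is the core of the proof. Define
\[
h_\pi=V_\pi-\min_BV_\pi,\qquad\qquad \omega=\sup_{\pi\in\Pi}\max_Bh_\pi .
\]

\begin{lemma}\label{lem:value}
For every $\pi\in\Pi$ we have $0\le h_\pi\le W+\omega$ on $\cS$. Moreover, $\omega\le\gamma T_B/p_B$.
\end{lemma}

\begin{proof}
Write $h=h_\pi$. By \eqref{eq:drift} and $0\le J\le\gamma$,
\begin{equation}\label{eq:outside}
0\le c-J\le c\le2\oc-2\gamma\le W-PW\qquad\text{outside }B .
\end{equation}
Let $\sigma=\min\{t\ge0:q_t\in B\}$. Since $\sigma\le\tau$, the strong Markov property in \eqref{eq:V} gives
\[
h(q)=\E_q\sum_{t<\sigma}\bigl(c(q_t)-J\bigr)+\E_q\,h(q_\sigma).
\]
The second term lies in $[0,\omega]$. The first lies in $[0,W(q)]$ by \eqref{eq:outside} and monotone convergence, because
$\E_q\sum_{t<\sigma\wedge n}(W-PW)(q_t)=W(q)-\E_qW(q_{\sigma\wedge n})\le W(q)$ for all $n$. This proves the first claim.

Now choose $z\in B$ with $h(z)=0$. Poisson's equation and $c\ge0$ give $Ph\le h+J$. Since $h\ge0$ on all of $\cS$, Assumption~\ref{as:conn} yields, for every $y\in B$,
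\begin{equation}\label{eq:harnack}
p_B\,h(y)\le P^{T_B}h(z)\le h(z)+T_BJ\le T_B\gamma .
\end{equation}
This proves the second claim.
\end{proof}

\subsection{Proof of Step 3}

By \eqref{eq:V}, $Q_\pi(q,a)$ differs from $c(q,a)+\sum_yP(y|q,a)h_\pi(y)$ by a quantity that does not depend on $a$. If $P(y|q,a)>0$, then $f(y)\le f(q)+D$, by Assumption~\ref{as:drift} for the uniform policy. Hence Lemma~\ref{lem:value} gives
\[
0\le c(q,a)+\sum_yP(y|q,a)h_\pi(y)\le\oc(q)+\frac2\epsilon\bigl(f(q)+D\bigr)^2+\omega .
\]
Allowing $2\delta(q)$ for the estimation error, $\wQ_{\pi_k}(q,\cdot)$ takes values in an interval of length
\begin{equation}\label{eq:range}
R_q:=M_q-(G-\omega)\le M_q .
\end{equation}

\subsection{Proof of the Main Theorem (Step 4)}

We may assume $\beta,\beta_2<\infty$, since otherwise $c'=\infty$.

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
By \eqref{eq:V} and \eqref{eq:poisson},
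\[
Q_\pi(\cdot,\pi)-Q_\pi(\cdot,\pi^*)=J_\pi-c_{\pi^*}+h_\pi-P_{\pi^*}h_\pi .
\]
Lemma~\ref{lem:value} and stationarity give $d_{\pi^*}(P_{\pi^*}h_\pi)=d_{\pi^*}(h_\pi)\le\beta_2+\omega<\infty$. Integrating against $d_{\pi^*}$ therefore proves \eqref{eq:pdl}.

Put $s=\sqrt{T\log|\A|/8}$ and fix a realization of the estimates and of $\delta$. Apply Lemma~\ref{lem:hedge} at state $q$ with $\ell_k=\wQ_{\pi_k}(q,\cdot)$. Replacing $\wQ$ by $Q$ costs at most $2\delta(q)$ per round. By \eqref{eq:range}, for every action $a$,
\[
\sum_{k<T}\bigl[Q_{\pi_k}(q,\pi_k)-Q_{\pi_k}(q,a)\bigr]
\le sM_q+s\frac{R_q^2}{M_q}+2T\delta(q)
\le2sM_q+2T\delta(q)-s(G-\omega).
\]
Average over $a\sim\pi^*(\cdot|q)$ and $q\sim d_{\pi^*}$, use \eqref{eq:pdl}, and take expectations. Lemma~\ref{lem:stable} gives $\E\sum_qd_{\pi^*}(q)M_q\le2\beta+\beta_1+\beta_2+\gamma+g_1$, so
\begin{equation}\label{eq:final}
\sum_{k=0}^{T-1}\E(J_{\pi_k}-J_*)\le c'\sqrt T+c''T-s(G-\omega).
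\end{equation}
Since $G\ge\omega$, part (a) follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
We check that the last term of \eqref{eq:final} pays for the shift of index. The function $c_\pi+P_\pi W$ is at most $C_B+K$ on $B$, and at most $W$ elsewhere by \eqref{eq:outside}. Lemma~\ref{lem:stable} thus gives $0\le J_\pi\le L:=\min\{\gamma,K+C_B\}$, so the shift adds at most $L$ to the sum.

Next, $G-\omega\ge2L$. Indeed, if $|B|=1$, then $\omega=0$ and $G\ge G_0\ge2L$. Otherwise $p_B\le1/2$, and $G-\omega\ge\gamma T_B(p_B^{-2}-p_B^{-1})\ge2\gamma$.

For $T\ge3$ we have $s\ge1/2$, so $s(G-\omega)\ge L$ and \eqref{eq:final} gives the claim. For $T\le2$ we have $c'\ge\sqrt{(\log2)/2}\,(\gamma+G)\ge3L\sqrt{(\log2)/2}\ge\sqrt2\,L$, so the sum is at most $TL\le c'\sqrt T$.
\end{proof}

\end{document}
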